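# Source-channel separation for two-way interactive communication over coupled channels: an exact criterion and the exact loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two users who hold dependent, finite-alphabet, jointly stationary and ergodic sources. They interact over a discrete memoryless two-way channel whose two directions have positive capacity and may be coupled arbitrarily. The distortion measures may involve both sources and both reproductions. We show that the worst-case factor by which separation increases the number of channel uses equals the largest ratio between the weighted information cost of simulating the channel and its weighted sum capacity. Separation is optimal for all such sources and criteria if and only if this cost equals Shannon's inner bound, a condition which does not require knowledge of the capacity region. If one channel output is determined by the other output and the inputs, the same loss and the same condition hold for i.i.d. sources and measures which compare each source only with its own reproduction. For two binary symmetric links driven by the same noise, the loss is found in closed form, and it is unbounded as the crossover probability tends to 1/2.

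## I. Introduction

We consider two users who hold dependent sources and interact over a discrete memoryless two-way channel $W$ in order to meet fidelity criteria. Agarwal [1] proved that separation is optimal when the sources are i.i.d. and $W$ consists of two independent links, and asked about coupled channels and sources with memory. Section II formulates the problem for stationary ergodic sources and any $W$ with positive capacity in both directions, and defines the loss $\kappa(W)$ of separation. Section III introduces the information cost $J_\lambda$ of simulating $W$, where $\lambda$ weights the two directions. In Section IV it is proved that

$$\kappa(W)=\sup_\lambda J_\lambda/C_\lambda,\qquad\qquad \kappa(W)=1\iff J_\lambda=S_\lambda\ \text{ for all }\lambda,$$

where $C_\lambda$ is the weighted sum capacity and $S_\lambda$ is Shannon's inner bound on it. Here a distortion measure may involve both sources and both reproductions. Section V proves the same statements for the narrower criteria of [1], provided one output is determined by the other output and the inputs. This covers deterministic and common-output channels. Section VI gives examples.

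Two-way channels were introduced by Shannon [2], and their capacity region is unknown in general. Two-way lossy source coding was solved by Kaspi [3]. It was extended to function computation by Ma and Ishwar [4], and to channel simulation by Yassaee, Gohari and Aref [5]. The quantity $J_\lambda$ is a weighted version, for channels, of Braverman's prior-free information complexity [6]; see also [7].

For two independent links, separation was also obtained by Maor and Merhav [8]. For networks of independent links it is due to Tian, Chen, Diggavi and Shamai [9] and to Jalali and Effros [10]. For coupled channels, the benefit of uncoded transmission of dependent sources goes back to [2]; see also [11]. The closest work is that of Weng, Alajaji and Linder [12]. For channels with certain symmetries, they prove separation for special problems, including independent sources, lossless transmission, and sources with no Wyner-Ziv rate loss. We instead determine the channels for which it holds for every problem, and the loss for all the others.

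Several ideas below are borrowed. Replacing a channel by a noiseless emulation is the method of network equivalence [13]. Tracking the dependence of the inputs given the past, as in Theorem 2, is in the spirit of dependence balance [14]. The tags in Section V are one-time authentication tags [15]. It is known from nonlocal boxes that correlated outputs can help computation without adding capacity [16]. The conditions in Example 3 are those of secure two-party computation [17]. Information cost linear in a small advantage, as in Example 4, appears in [18].

## II. The mathematical formulation of the problem for coupled channels

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. Distances between laws are in total variation.

**The channel.** In each slot, User $i$ sends $u_i\in\mathcal U_i$ and receives $v_i\in\mathcal V_i$, according to the memoryless law $W(v_1,v_2|u_1,u_2)$. Let $\mathcal C$ be the capacity region, with adaptive codes allowed and with $R_i$ the rate sent by User $i$. It is compact, convex and downward closed. *Throughout, we assume that $\mathcal C$ contains a point with both coordinates positive.*

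A weight is a pair $\lambda=(\lambda_1,\lambda_2)\ge0$ with $\lambda_1+\lambda_2=1$. For an input law $p$, let $pW$ be the joint law of inputs and outputs, and put

$$I_\lambda(p)=\lambda_1I(U_1;V_2|U_2)+\lambda_2I(U_2;V_1|U_1),$$

$$S_\lambda=\max_{p=p_1\times p_2}I_\lambda(p),\qquad C_\lambda=\max_{R\in\mathcal C}\lambda\cdot R,\qquad O_\lambda=\max_pI_\lambda(p).$$

Shannon's bounds [2] state that $S_\lambda\le C_\lambda\le O_\lambda$.

**The problem.** The process $(X_{1t},X_{2t})_t$ is stationary and ergodic, and User $i$ sees $X_i^n$. User 2 produces $\hat X_1^n$ and User 1 produces $\hat X_2^n$. A fidelity criterion is a finite list of functions $d_j(x_1,x_2,\hat x_1,\hat x_2)\ge0$. The distortions of a code are the expected time averages of the $d_j$. A source together with a criterion is a *problem*. The problem is *ordinary* if, as in [1], the source is i.i.d. and the list is $d_1(x_1,\hat x_1),d_2(x_2,\hat x_2)$.

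**Codes.** In an $(n,N)$ code, User $i$ computes its input in slot $t\le N$ from $(X_i^n,V_i^{t-1})$, and its reproduction from $(X_i^n,V_i^N)$. Private randomness is allowed. The pair $(b,D)$ is *achievable* if, for every $\epsilon>0$, some code has $N/n\le b+\epsilon$ and distortions at most $D_j+\epsilon$.

A *source code* exchanges finitely many fixed-length noiseless messages instead. Its rate $R_i$ is the number of bits sent by User $i$ per source letter. The pair $(b,D)$ is *achievable by separation* if, for every $\epsilon>0$, some source code has rate pair in $(b+\epsilon)\mathcal C$ and distortions at most $D_j+\epsilon$.

Such a source code can be run over a channel code by pipelining. A large batch of source blocks starts in each frame, and each frame carries the next message of every active batch. Random offsets added to the messages make the average error probability of the channel code applicable, and the offsets can then be fixed.

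**The loss of separation.** Let $\kappa(W)$ be the infimum of the $\kappa\ge1$ such that, in every problem, achievability of $(b,D)$ implies achievability of $(\kappa b,D)$ by separation. Define $\kappa_0(W)\le\kappa(W)$ in the same way using only ordinary problems. When finite, these infima are attained, because of the slack $\epsilon$. Thus separation is always optimal exactly when $\kappa(W)=1$.

## III. Staggered codes and their information cost

A *staggered code* on a random pair $(X_1,X_2)$ is a finite noiseless conversation in which the users speak in turn. User $i$ has independent private randomness $\omega_i$. Its messages and final output are functions of $X_i$, $\omega_i$ and the earlier messages. With $F$ denoting the transcript, the *cost* of the code is

$$\iota=(\iota_1,\iota_2)=\big(I(X_1;F|X_2),\ I(X_2;F|X_1)\big).$$

Multiplying over the messages gives

$$\Pr(F=f\mid x_1,\omega_1,x_2,\omega_2)=a_f(x_1,\omega_1)\,b_f(x_2,\omega_2).\tag{1}$$

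We use the following consequences, which also hold for prefixes of $F$.

- Given $(X_2,F)$, anything User 2 computes is independent of $(X_1,\omega_1)$, and symmetrically.
- If $X_1$ and $X_2$ are independent, then $(X_1,\omega_1)$ and $(X_2,\omega_2)$ are independent given $F$.
- By the chain rule, a message of User $i$ adds at most its length to $\iota_i$, and nothing to the other coordinate.

Public coins are free, since User 1 can draw and announce them. Choosing a code by a public coin averages both costs and output laws.

The next lemma is standard [3], [4], [7].

**Lemma 1.** *Suppose a staggered code on $n$ i.i.d. input pairs has cost $\iota$ and outputs of length $n$. Then some staggered code on one input pair has cost at most $\iota/n$, and its input-output law is the expected joint type of the inputs and outputs of the original code.*

*Proof.* Publicly draw a uniform position $t$, together with $X_1^{t-1}$ and $X_{2,t+1}^n$. Place the actual inputs at position $t$. Each user privately draws its missing letters conditionally on the public ones. Run the code and output coordinate $t$. The first cost is

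$$\frac1n\sum_tI(X_{1t};F|X_1^{t-1},X_{2,t}^n)\le\frac1n\sum_tI(X_{1t};F|X_1^{t-1},X_2^n)=\frac{\iota_1}n,$$

because $X_2^{t-1}$ is independent of $X_{1t}$ given $(X_1^{t-1},X_{2,t}^n)$. The second cost is bounded in the same way, with time reversed. ∎

**Lemma 2.** *Suppose a staggered code on a block $(X_1^n,X_2^n)$ of a stationary ergodic source has cost $n\rho$ and distortions $D$. Then for every $\epsilon>0$ there is a source code with rates at most $\rho_i+\epsilon$ and distortions at most $D_j+\epsilon$.*

*Proof.* We use the direct part of [5, Theorem 2]. It states that, given a staggered code and i.i.d. copies of its input pair, any rates exceeding its cost suffice to make the joint type of inputs and outputs converge in probability to its input-output law.

Let $P_n$ be the law of a block. The cited theorem gives a code for i.i.d. blocks of law $P_n$ with the required rates and distortions. Repeat this code so that it covers $M$ blocks. By Hoeffding's inequality, there is $\gamma>0$ such that, for large $M$, some empirical distortion exceeds $D_j+2\epsilon$ with probability at most $2^{-\gamma M}$.

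Precede the code by a common random permutation of the blocks. The failure probability on a sequence of blocks then depends only on its type $Q$. The type class has probability at least $2^{-M D_{\rm KL}(Q\|P_n)-o(M)}$ under the i.i.d. law. Hence the failure probability vanishes uniformly over types with $D_{\rm KL}(Q\|P_n)\le\gamma/2$.

Now cut the actual source into $n$-blocks, skipping one letter after each block independently with probability $\epsilon$. The random ergodic theorem [19] states that averages along i.i.d. compositions of measure-preserving maps converge to the mean, provided the maps have no nontrivial common invariant set. This applies here, since a set invariant under the shifts by $n$ and by $n+1$ is shift invariant. So the type of the blocks converges to $P_n$, and it is supported where $P_n$ is.

Fix a permutation and a pattern of at most $2\epsilon M$ skips for which failure is unlikely. Reproduce the skipped letters arbitrarily, and rescale $\epsilon$. ∎

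**Simulating the channel.** An *$\eta$-simulator* is a staggered code $\pi$ in which User $i$ has input $u_i$ and output $\tilde V_i\in\mathcal V_i$, such that for every input pair the output law is within $\eta$ of $W(\cdot|u_1,u_2)$. Write $\iota(\pi,p)$ for its cost under the input law $p$, and define

$$J^\eta_\lambda(p)=\inf_{\pi\text{ an }\eta\text{-simulator}}\lambda\cdot\iota(\pi,p),\qquad J_\lambda=\sup_{\eta>0}\ \sup_p\ J_\lambda^\eta(p).$$

This concerns a single channel use, with any finite number of messages. It is finite because the users can exchange their inputs, after which one of them draws and announces both outputs.

The supremum may be restricted to $p$ of full support. Indeed, if $\Sigma$ labels the components of a mixture $(1-s)p+sq$, then

$$I(U_1;F|U_2)=I(U_1,\Sigma;F|U_2)\ge I(U_1;F|U_2,\Sigma).$$

Hence the cost under the mixture is at least $(1-s)\iota(\pi,p)$.

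Finally, (1) gives

$$\iota_1(\pi,p)=I(U_1;\tilde V_2|U_2)+I(U_1;F|U_2,\tilde V_2),\tag{2}$$

and symmetrically for $\iota_2$. Letting $\eta\to0$, we obtain

$$S_\lambda\le C_\lambda\le O_\lambda\le J_\lambda.\tag{3}$$

## IV. Source-channel separation

First, we turn any code over $W$ into a staggered code. Fix an $(n,N)$ code, a weight $\lambda$ and $\eta>0$. Replace the channel uses by simulators, one slot at a time. Once the earlier slots have been replaced, the inputs $(U_{1t},U_{2t})$ have some law $p_t$. In slot $t$, run with fresh randomness an $\eta$-simulator $\pi_t$ satisfying

$$\lambda\cdot\iota(\pi_t,p_t)\le J_\lambda+\eta,$$

and call its transcript $G_t$. By coupling, the joint law of the sources and reproductions moves by at most $N\eta$.

To prove:

$$I(X_1^n;G^N|X_2^n)\le\sum_tI(U_{1t};G_t|U_{2t},G^{t-1})\le\sum_t\iota_1(\pi_t,p_t).\tag{4}$$

Proof: For each $t$,

$$\begin{aligned}I(X_1^n;G_t|X_2^n,G^{t-1})&\le I(X_1^n;G_t,U_{2t}|X_2^n,G^{t-1})\\&=I(X_1^n;G_t|X_2^n,U_{2t},G^{t-1})\\&\le I(U_{1t};G_t|U_{2t},G^{t-1})\\&\le I(U_{1t};G_t|U_{2t}).\end{aligned}$$

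The equality follows from (1). The last two steps hold because $G_t$ depends on the sources and the past only through $(U_{1t},U_{2t})$. Summing over $t$ proves (4). The same bound holds with the users exchanged.

**Theorem 1.** *For every discrete memoryless two-way channel with positive capacity in both directions,*

$$\kappa(W)=\sup_\lambda\frac{J_\lambda}{C_\lambda}.$$

*The value is unchanged if only i.i.d. sources are allowed.*

*Proof.* Call the right side $\kappa^*$. It is finite, and it is at least 1 by (3).

*Upper bound.* Fix an $(n,N)$ code with distortions $D$, and $\epsilon>0$. Let $\mathcal K$ be the closure of the set of vectors which dominate the cost of some staggered code on $(X_1^n,X_2^n)$ with distortions at most $D_j+\epsilon$. Public coins make $\mathcal K$ convex. Applying (4) with $\eta\to0$ gives, for every $\lambda$,

$$\inf_{r\in\mathcal K}\lambda\cdot r\le NJ_\lambda\le N\kappa^*C_\lambda.\tag{5}$$

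If $\mathcal K$ were disjoint from the compact convex set $N\kappa^*\mathcal C$, a line would separate them strictly. Its normal would be nonnegative because $\mathcal K$ is upward closed, and this contradicts (5). So the two sets meet.

Lemma 2 now gives source codes whose rates are arbitrarily close to $(N/n)\kappa^*\mathcal C$ and whose distortions are at most $D_j+2\epsilon$. Since $\mathcal C$ contains a positive point, an arbitrarily small increase in channel uses absorbs the excess rate. Thus $\kappa(W)\le\kappa^*$.

*Lower bound.* Let $p$ have full support, and take the source to be i.i.d. with law $p$. Let User $i$ reproduce in the alphabet $\mathcal V_i$. For every $(u,v)=(u_1,u_2,v_1,v_2)$, take as a distortion measure the indicator that the source letters equal $u$ and the users' outputs equal $v$. Set the corresponding level to $D_{u,v}=p(u)W(v|u)$.

Uncoded transmission achieves $(1,D)$, so $(\kappa(W),D)$ is achievable by separation. By Lemma 1, for every $\epsilon>0$ there is a staggered code on one letter whose cost lies in $(\kappa(W)+\epsilon)\mathcal C$ and whose input-output law is at most $pW+\epsilon$ in every entry. Both laws sum to one and $p$ has full support. Hence, for any given $\eta$, this code is an $\eta$-simulator once $\epsilon$ is small. Therefore $J_\lambda^\eta(p)\le\kappa(W)C_\lambda$. Take suprema over $\eta$ and $p$. ∎

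Theorem 1 involves the capacity region. The next inequality removes it from the test for optimality.

**Theorem 2.** *Under the same assumption, for every $\lambda$,*

$$2C_\lambda\le S_\lambda+J_\lambda.\tag{6}$$

*Consequently, separation is optimal for every problem if and only if $J_\lambda=S_\lambda$ for all $\lambda$. In that case Shannon's two bounds coincide, and non-adaptive channel codes suffice.*

*Proof.* Take a deterministic channel code of length $N$, with independent uniform messages $M_1,M_2$, rate pair $R$ and error probability at most $\epsilon$. Choose $\eta\le\epsilon/N$ so small that changing each row of $W$ by at most $\eta$ changes $I_\lambda(p)$ by at most $\epsilon$, for all $p$.

Replace the channel uses as above, with the messages as sources. The error probability is now at most $2\epsilon$, so Fano's inequality gives

$$A_1:=(1-2\epsilon)NR_1-1\le I(M_1;\tilde V_2^N|M_2).$$

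We bound the right side in two ways. The input $U_{2t}$ is a function of $(M_2,\tilde V_2^{t-1})$, and $\tilde V_{2t}$ depends on the past only through the current inputs. So the chain rule gives

$$A_1\le\sum_tI(U_{1t};\tilde V_{2t}|U_{2t}).\tag{7}$$

On the other hand, (1) and (4) give

$$A_1\le I(M_1;G^N|M_2)\le\sum_tI(U_{1t};G_t|U_{2t},G^{t-1}).\tag{8}$$

Fix $t$, write $G^-=G^{t-1}$, and drop the index $t$. Since $G^- - (U_1,U_2)-(G,\tilde V_2)$ is a Markov chain,

$$\begin{aligned}I(U_1;G|U_2,G^-)&\le I(U_1;\tilde V_2|U_2,G^-)+I(U_1;G|U_2,\tilde V_2,G^-)\\&\le I(U_1;\tilde V_2|U_2,G^-)+I(U_1;G|U_2,\tilde V_2)\\&=I(U_1;\tilde V_2|U_2,G^-)+\iota_1(\pi_t,p_t)-I(U_1;\tilde V_2|U_2),\end{aligned}$$

where the last step is (2). When (7) and (8) are added, the negative term cancels:

$$2A_1\le\sum_t\Big[I(U_{1t};\tilde V_{2t}|U_{2t},G^{t-1})+\iota_1(\pi_t,p_t)\Big].$$

The symmetric bound holds for $A_2:=(1-2\epsilon)NR_2-1$.

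The messages are independent, so (1) shows that $U_{1t}$ and $U_{2t}$ are independent given $G^{t-1}$. The weighted sum of the two conditional mutual informations is therefore at most $S_\lambda+\epsilon$. Thus

$$2(1-2\epsilon)\,\lambda\cdot R-2/N\le S_\lambda+J_\lambda+2\epsilon.$$

Letting $N\to\infty$, $\epsilon\to0$ and $\lambda\cdot R\to C_\lambda$ proves (6).

By Theorem 1 and (3), $\kappa(W)=1$ if and only if $J_\lambda=C_\lambda$ for all $\lambda$. By (6), this equality forces $C_\lambda=S_\lambda$. Conversely, $J_\lambda=S_\lambda$ makes all four terms of (3) equal. ∎

## V. Source-channel separation with ordinary fidelity criteria

The lower bound in Theorem 1 used distortion measures which see the data of both users. An ordinary measure $d_1$ sees neither the source of User 2 nor the output of User 1. We restore both checks by placing two random tables in the source.

**Theorem 3.** *Suppose that $W$ has positive capacity in both directions. Suppose also that there is a function $f$ with $v_1=f(u_1,u_2,v_2)$ whenever $W(v_1,v_2|u_1,u_2)>0$, or that this holds with the users exchanged. Then*

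$$\kappa_0(W)=\kappa(W)=\sup_\lambda J_\lambda/C_\lambda.$$

*In particular, separation is optimal for all ordinary problems over $W$ if and only if $J_\lambda=S_\lambda$ for all $\lambda$.*

*Proof.* Write $\kappa_0=\kappa_0(W)$. Fix $\lambda$, a law $p$ of full support, and $\eta\in(0,1)$. Let $m_0$ channel uses suffice to send one bit from User 1 to User 2 with maximal error probability at most $\eta$. Let $m\ge m_0$ be large. Put $c=3\kappa_0\log|\mathcal U_1|$, and choose an integer $L$ with $(cm+1)/\log L\le\eta$.

*The problem.* Let $(\vec U_1,\vec U_2)$ have law $p^m$. Independently, draw uniformly random tables

$$K:\mathcal V_1^m\to\{0,1\},\qquad T:\mathcal U_2^m\to\{1,\dots,L\}.$$

One letter of the i.i.d. source is

$$X_1=(\vec U_1,K,T),\qquad X_2=(\vec U_2,T(\vec U_2)).$$

A reproduction letter of User 2 is

$$\hat x_1=(\vec a,\tau,\vec z,k)\in\mathcal U_2^m\times\{1,\dots,L\}\times\mathcal V_2^m\times\{0,1\}.$$

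Put $\vec y=f(\vec u_1,\vec a,\vec z)$, with $f$ applied letter by letter. Set $d_1(x_1,\hat x_1)=0$ if all of the following hold, and $d_1=1$ otherwise:

- $\tau=T(\vec a)$;
- $k=K(\vec y)$;
- the joint type of $(\vec u_1,\vec a,\vec y,\vec z)$ is within $\eta$ of $pW$.

Set $d_2\equiv0$. This problem is ordinary.

Over $W$, let the users send $\vec U_1,\vec U_2$ uncoded, and let User 1 then send the bit $K(\vec V_1)$. User 2 outputs $\vec U_2$, $T(\vec U_2)$, $\vec V_2$ and the decoded bit. For large $m$, this has distortion at most $2\eta$ with $m+m_0$ channel uses.

By the definition of $\kappa_0$ and Lemma 1, there is therefore a staggered code on one letter $(X_1,X_2)$ with

$$Ed_1\le3\eta,\qquad\iota\in\big(\kappa_0(m+m_0)+1\big)\mathcal C.\tag{9}$$

In particular, $\iota_1\le cm$. Call its transcript $F$ and its output $(\vec A,\tau,\vec Z,k)$. We turn this code into a simulator in three steps.

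*Step 1: User 2 reports its own input truthfully.* Let $\mathcal E$ be the event $\{\vec A\ne\vec U_2,\ \tau=T(\vec A)\}$. Given $X_2$, the entries of $T$ away from $\vec U_2$ are uniform. So $\mathcal E$ would have probability at most $1/L$ if $T$ and $(\vec A,\tau)$ were conditionally independent given $X_2$. Data processing for divergence, followed by (1), gives

$$\Pr(\mathcal E)\log L-1\le I(T;\vec A,\tau|X_2)\le\iota_1\le cm.$$

Thus $\Pr(\mathcal E)\le\eta$. Put $\vec Y=f(\vec U_1,\vec U_2,\vec Z)$. With probability at least $1-4\eta$,

$$k=K(\vec Y),\quad\text{and the type of }(\vec U_1,\vec U_2,\vec Y,\vec Z)\text{ is within }\eta\text{ of }pW.\tag{10}$$

*Step 2: User 1 has a short list containing $\vec Y$.* Let $\Gamma=(\vec U_1,T,F)$, which User 1 knows, and define

$$\mathcal L=\Big\{\vec y\in\mathcal V_1^m:\ \max_{j\in\{0,1\}}\Pr\big(K(\vec y)=j\mid\Gamma\big)\ge\tfrac34\Big\}.$$

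The entries of $K$ are independent fair bits, and $1-h(1/4)>1/6$. Hence

$$\tfrac16E|\mathcal L|\le\sum_{\vec y}I(K(\vec y);\Gamma)\le I(K;\Gamma)\le I(K;F|\vec U_1,\vec U_2,T)\le\iota_1\le cm.\tag{11}$$

By (1), given $\Gamma$, the table $K$ is independent of $(\vec U_2,\omega_2)$, and hence of $(\vec Y,k)$. So whenever $\vec Y\notin\mathcal L$, the conditional probability that $k\ne K(\vec Y)$ is at least $1/4$. By (10),

$$\Pr(\vec Y\notin\mathcal L)\le16\eta.$$

*Step 3: User 1 selects from the list.* Regard the code as a staggered code on $(\vec U_1,\vec U_2)$, with $T$ a public coin and $K$ private randomness of User 1. Its cost does not increase, because

$$I(\vec U_1;F|\vec U_2,T)\le I(X_1;F|X_2,T)\le\iota_1,$$

$$I(\vec U_2;F|\vec U_1,T)\le I(\vec U_2;F|\vec U_1,T,K)=\iota_2.$$

Now draw $\ell=\lceil\sqrt m\rceil$ independent uniform positions publicly, and let User 2 announce $(\vec U_2,\vec Z)$ at these positions. This adds at most $\ell\log(|\mathcal U_2||\mathcal V_2|)$ to the cost. User 1 computes $\vec Y$ at these positions and outputs the first member of $\mathcal L$ which agrees with it there, or an arbitrary vector if none does. User 2 outputs $\vec Z$.

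By (11), the probability that some member of $\mathcal L$ passes this test while differing from $\vec Y$ in more than $\eta m$ places is at most $6cm(1-\eta)^\ell$. For large $m$, this is at most $\eta$. So, except with probability $21\eta$, the joint type of inputs and outputs is within $2\eta$ of $pW$. Its expectation is therefore within $23\eta$ of $pW$.

Lemma 1 now gives an $\eta'$-simulator with $\eta'=23\eta/\min_up(u)$. By (9),

$$J_\lambda^{\eta'}(p)\le\frac{\big(\kappa_0(m+m_0)+1\big)C_\lambda+\ell\log(|\mathcal U_2||\mathcal V_2|)}m.$$

Let $m\to\infty$, and then take suprema over $\eta$ and $p$. This gives $J_\lambda\le\kappa_0C_\lambda$, and Theorem 1 completes the proof. ∎

## VI. Examples

**1. Independent links.** Simulate a link by letting its sender draw and announce the output. Each use costs at most the capacity of that link, in its own direction only. The bound (4) is proved slot by slot, so it also applies when the two links are used different numbers of times. With Lemma 2, this recovers the theorem of [1], for stationary ergodic sources and general criteria.

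**2. Coupled channels for which separation is always optimal.** Let a forward link produce $A$ from $U_1$, and let both users see $A$. Let $A$ select the law $W_A(\cdot|U_2)$ of the reverse link, whose output $B$ goes to User 1. Assume that the channels $W_a$, of capacities $c(a)$, have a common capacity-achieving input law $q$.

Let User 1 draw and announce $A$, and let User 2 then draw and announce $B$. Under any input law $p$,

$$\iota_1\le I(U_1;A),\qquad\iota_2=I(U_2;B|U_1,A)\le E\,c(A).$$

The two right sides are the rates in Shannon's inner bound for the input law $p_1\times q$, where $p_1$ is the first marginal of $p$. Hence $J_\lambda=S_\lambda$ and $\kappa(W)=1$.

The capacity region need not be a rectangle. With inputs in $\{0,1\}$, $A=U_1$ and $B=U_1U_2$, it is the union over $s\in[0,1]$ of the sets $\{R_1\le h(s),\ R_2\le s\}$.

**3. Links with dependent noises.** Suppose that the law of $V_2$ depends only on $U_1$, and the law of $V_1$ only on $U_2$. Suppose that both links have square invertible transition matrices and capacity-achieving input laws $p_1,p_2$ of full support. Any two binary-input, binary-output links of positive capacity qualify.

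To prove: $\kappa(W)=1$ if and only if the links are independent.

Proof: One direction is Example 1. For the other, let $\kappa(W)=1$, $p=p_1\times p_2$ and $\lambda=(\frac12,\frac12)$. Then $J_\lambda=S_\lambda=I_\lambda(p)$. By (2), there are $\eta$-simulators, with $\eta\to0$, for which

$$I(U_1;F|U_2,\tilde V_2)\to0,\qquad I(U_2;F|U_1,\tilde V_1)\to0.$$

Let $\alpha_F$ be the law of $U_1$ given $F$. By (1), it is also the law of $U_1$ given $(F,U_2,\tilde V_2)$. Let $r_v$ be the law of $U_1$ given $V_2=v$ under $pW$. Pinsker's inequality gives $E\|\alpha_F-r_{\tilde V_2}\|\to0$.

The $r_v$ are linearly independent, and so distinct. Thus $\tilde V_2$ agrees with a function of $F$ with probability tending to one. The same holds for $\tilde V_1$, using the laws $s_v$ of $U_2$ given $V_1=v$. The inputs are independent given $F$, so in the limit

$$p(u)W(v|u)=Q(v_1,v_2)\,r_{v_2}(u_1)\,s_{v_1}(u_2),$$

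where $Q$ is the output law. Summing over $v$ gives $p_1\times p_2=\sum_vQ(v)\,r_{v_2}\times s_{v_1}$. The product of the marginals of $Q$ satisfies the same identity. By linear independence, $Q$ equals that product, and so $W$ is the product of its links. ∎

**4. Two binary symmetric links with the same noise.** Use the alphabet $\{\pm1\}$, and let

$$V_2=U_1Z,\qquad V_1=U_2Z,\qquad EZ=\delta\in(0,1).$$

Put $\phi(a)=1-h\big(\frac{1-a}2\big)$. Shannon's bounds coincide and give $C_\lambda=\phi(\delta)$, exactly as for independent links.

To prove:

$$\kappa_0(W)=\kappa(W)=\frac{\phi(\sqrt\delta)}{\phi(\delta)}.\tag{12}$$

Proof: Since $V_1=U_1U_2V_2$, Theorem 3 applies, and it remains to evaluate $\sup_\lambda J_\lambda$.

Let the users announce $U_1Z'$ and $U_2Z''$, where $Z'$ and $Z''$ are private signs of mean $\sqrt\delta$. User $i$ outputs $U_i$ times the product of the two announcements. This simulates $W$ exactly, so $J_\lambda\le\phi(\sqrt\delta)$ for all $\lambda$.

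Conversely, run any $\eta$-simulator on independent uniform inputs, and put $Y_i=U_i\tilde V_i$. Then

$$\Pr(Y_1\ne Y_2)\le\eta,\qquad E[U_1U_2Y_1]\ge\delta-2\eta.$$

Let $g(F)$ be the more likely value of $Y_1$ given $F$. Since $Y_1$ and $Y_2$ are independent given $F$, we have $\Pr(Y_1\ne g(F))\le\Pr(Y_1\ne Y_2)\le\eta$. With $\alpha=E[U_1|F]$ and $\beta=E[U_2|F]$, it follows that

$$\delta-4\eta\le E[U_1U_2\,g(F)]=E[\alpha\beta\,g(F)]\le\tfrac12E[\alpha^2+\beta^2].$$

The function

$$t\mapsto\phi(\sqrt t)=\frac1{\ln2}\sum_{k\ge1}\frac{t^k}{2k(2k-1)}$$

is increasing and convex. Therefore, for $\eta<\delta/4$,

$$\tfrac12(\iota_1+\iota_2)=\tfrac12E[\phi(\alpha)+\phi(\beta)]\ge\phi\big(\sqrt{\delta-4\eta}\big).$$

Letting $\eta\to0$ gives $J_{(1/2,1/2)}=\phi(\sqrt\delta)$, which proves (12). ∎

The ratio (12) exceeds 1 for every $\delta\in(0,1)$. It exceeds 2 at crossover probability $1/4$, and it is asymptotic to $1/\delta$ as $\delta\to0$. Thus, for the sources and criteria of [1], correlating the two noises can make separation arbitrarily wasteful while leaving the capacity region unchanged.

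## VII. Recapitulation and research directions

Recapitulation: For discrete memoryless two-way channels with positive capacity in both directions, the loss of separation over stationary ergodic sources and general fidelity criteria is $\sup_\lambda J_\lambda/C_\lambda$. There is no loss exactly when $J_\lambda=S_\lambda$ for all $\lambda$. For ordinary problems, this condition is sufficient for every such channel. Its necessity, and the formula for the loss, were proved for ordinary problems when one output is determined by the other output and the inputs.

Research directions: Determine $\kappa_0(W)$ for the remaining channels. Find classes of channels for which $J_\lambda$, whose definition does not bound the number of messages, reduces to a finite optimization. Extend the criterion to channels with memory.
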